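# Markov blanket discovery in positive-unlabelled networks without class priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sechidis & Brown showed that the Markov blanket of one positive-unlabelled target can be found by treating its unlabelled examples as negative, and proposed extending this to structure learning. We study networks in which *every* node is positive-unlabelled and *no* class prior is known. For pairwise (Ising) networks of bounded width, on any graph and with any signs, we prove that all Markov blankets can be recovered exactly from $\mathrm{poly}(1/\alpha)\log d$ examples. Here $d$ is the number of nodes, $\alpha$ is the smallest edge weight, and the labelling rates are bounded below. The sample size is therefore polynomial in the blanket size, while the existing deletion approach can need exponentially many examples. The same data give the class prior of every node whose blanket is not a clique. If only the target follows a logistic model, the sample complexity is polynomial with known labelling rates and $\exp(\Theta(1/\alpha))$ without them.

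**Keywords:** Markov blanket discovery; Positive unlabelled; Structure learning; Class prior; Sample size determination

## 1 Introduction

Finding the Markov blanket (MB) of one variable selects its relevant features, and finding all the blankets gives the graph of a Markov network. In many datasets only positive values are ever recorded. A diagnosis in a patient's file is present, but one that is missing from the file may be present too. Each variable is then *positive-unlabelled* (PU), with its own unknown chance of being recorded.

Sechidis & Brown [15] treated one PU target whose features are fully observed. They proved that the *surrogate* variable, which reads every unlabelled example as negative, has the same conditional independences as the target. They used prior knowledge of the class probability to choose the sample size, and left structure learning as future work. We ask whether a whole network can be learned from such data, how many examples this takes, and whether the prior knowledge is needed.

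A toy network shows the new difficulty. Take a chain $Y_1-Y_2-Y_3$ with surrogates $S_1,S_2,S_3$. An unlabelled value of $Y_2$ may belong to either class, and

$$\operatorname{Cov}(S_1,S_3\mid S_2=0)=\operatorname{Var}(Y_2\mid S_2=0)\prod_{k\in\{1,3\}}\big(\mathbb E[S_k\mid Y_2=1]-\mathbb E[S_k\mid Y_2=0]\big)\neq0 .$$

So surrogates are not valid *inside the conditioning set*. The two obvious responses lead to the two kinds of error.

**False inclusions.** If we condition on surrogates anyway, node 3 enters the blanket of node 1, even with unlimited data.

**False omissions.** If we keep only examples in which all conditioning nodes are labelled, the usable sample shrinks exponentially with the size of the conditioning set, and the tests lose their power.

Sections 2 and 3 give the background. Section 4 controls both errors with a polynomial sample size and no class priors (Theorem 3, our main result). Section 5 treats semi-supervised nodes and estimates the priors. Section 6 shows that, beyond pairwise networks, prior knowledge is worth an exponential factor. The longer proofs are in the appendices.

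## 2 Background: Markov blankets in pairwise networks

Let $Y=(Y_k)_{k\in V}$, with $|V|=d\ge2$, have a strictly positive law on $\{0,1\}^V$. Let $F_k(y)$ be the log-odds of $Y_k=1$ given all other nodes. For a vector $z$ and a set $A$ we write $z^A=\prod_{k\in A}z_k$. Fix a *width* $\lambda\ge1$ and a *smallest weight* $\alpha\in(0,1]$.

**Definition 1 (Logistic node — pairwise network).** *The law is $\lambda$-bounded if $|F_k|\le\lambda$ for all $k$. Node $i$ is logistic if*

$$F_i(y)=h_i+\sum_{k\ne i}J_{ik}y_k,\qquad |h_i|+\sum_{k\neq i}|J_{ik}|\le\lambda,$$

*and every nonzero $J_{ik}$ has $|J_{ik}|\ge\alpha$. Its Markov blanket is $\mathrm{MB}(i)=\{k:J_{ik}\ne0\}$. A pairwise network is a law in which every node is logistic. Then $J$ is symmetric and $P(y)\propto\exp(\sum_kh_ky_k+\sum_{k<l}J_{kl}y_ky_l)$.*

A blanket has at most $\Delta=\lfloor\lambda/\alpha\rfloor$ members, so the degree may grow as $\alpha$ decreases. In a $\lambda$-bounded law, each value of a node has conditional probability at least $q=1/(1+e^\lambda)$ given any other nodes. We assume nothing about the shape of the graph or the decay of correlations.

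### 2.1 Markov blanket discovery algorithms

Grow-Shrink [12] and IAMB [17] first collect a superset of the blanket and then remove false members. For fully labelled pairwise networks of bounded degree, Bresler [1] proved that a method of this kind works with $O(\log d)$ examples. Vuffray et al. [18] and Klivans & Meka [11] reached $\mathrm{poly}(1/\alpha)\log d$ examples at fixed width. Both a power of $1/\alpha$ and the factor $\log d$ are necessary [14].

### 2.2 Earlier approaches to corrupted nodes

Goel, Kane & Klivans [8] obtain such a bound when entries are erased or flipped at *known* rates. They can also estimate a common erasure rate, because erasures are visible. A missed positive is not visible.

With unknown flip rates the graph need not be identifiable [2]. For trees, Katiyar et al. [10] recover it up to exchanges of leaves with their neighbours.

The closest approach for unknown one-sided errors is that of Dai et al. [3]. They delete the examples with a zero in the conditioning set and prove asymptotic correctness. But two non-adjacent nodes with $\Delta$ common neighbours can be separated only by conditioning on all of them. If half of the positives are labelled, deletion keeps at most a $2^{-\Delta}$ fraction of the data in expectation. To our knowledge, no earlier method avoids this exponential cost on general graphs.

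## 3 Background: Partially labelled networks

We apply the *selected completely at random* assumption [5] at every node. We observe $N$ independent copies of $S=(S_k)_{k\in V}$, where

$$S_k=Y_k\xi_k,\qquad \xi_k\sim\mathrm{Bernoulli}(c_k),$$

and the $\xi_k$ are independent of each other and of $Y$. The *labelling rates* $c_k\in[c_*,1]$ are unknown and may all differ. The learner is given only $\lambda$, $\alpha$ and $c_*>0$.

Since $\mathbb ES_k=c_kP(Y_k=1)$, knowing a rate and knowing a class prior are equivalent at the population level.

We put $\Lambda=\lambda/c_*$. The letter $C$ denotes constants that depend only on $\lambda$ and $c_*$, and each can be taken to be $e^{O(\Lambda)}$. The failure probability is $\delta\in(0,1)$.

## 4 Markov blanket discovery in positive-unlabelled networks

We first give a test of a candidate blanket and bound its power. We then use it in a grow-and-shrink algorithm.

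### 4.1 Testing a candidate blanket

Fix a target $i$. A *hypothesis* is a tuple $\theta=(a,w_0,w,u)$, with $w,u\in\mathbb R^{V\setminus\{i\}}$, such that

$$1\le a\le1/c_*,\qquad|w_0|\le\lambda,\qquad\|w\|_1\le\Lambda,\qquad\prod_k(1+|u_k|)\le e^\Lambda .$$

Its *support* is $\{k:(w_k,u_k)\neq(0,0)\}$. Each feature has two parameters because both its weight and its rate are unknown. For a *context* $A\subseteq V\setminus\{i\}$, define

$$T_{\theta,A}=S^A\Big[aS_i\Big(1+e^{-w_0-\sum_{k\in A}w_k}\prod_{k\notin A\cup\{i\}}(1+u_kS_k)\Big)-1\Big].\tag{1}$$

Write $t_{\theta,A}$ for its expectation and $\hat t_{\theta,A}$ for its sample mean. The exponential factor comes from interaction screening [18], and estimating it by a product over the nodes is the device of [8].

For the analysis, let

$$\mathcal K=\Big\{\omega=(w_0,w):|w_0|\le\lambda,\ \sum_k|w_k|/c_k\le\Lambda\Big\},\qquad \ell_\omega(y)=w_0+\sum_kw_ky_k .$$

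For $\omega\in\mathcal K$, the *calibrated* hypothesis $\theta(\omega)$ has $a=1/c_i$ and $u_k=(e^{-w_k}-1)/c_k$. It satisfies the constraints, since Bernoulli's inequality gives $1+|u_k|\le e^{|w_k|/c_k}$. The true parameter $\omega^*=(h_i,J_{i\cdot})$ lies in $\mathcal K$.

**Theorem 1 (Validity of the test).** *If node $i$ is logistic, then $t_{\theta(\omega^*),A}=0$ for every context $A$.*

*Proof.* A calibrated hypothesis has $\mathbb E[1+u_kS_k\mid Y]=e^{-w_kY_k}$. The $S_k$ are independent given $Y$, so

$$t_{\theta(\omega),A}=c^A\,\mathbb E\big[Y^A\big(Y_i(1+e^{-\ell_\omega(Y)})-1\big)\big].\tag{2}$$

At $\omega^*$ this vanishes, because $\mathbb E[Y_i\mid Y_{-i}]=1/(1+e^{-F_i(Y)})$. ∎

The danger is that wrong rates at many features could together imitate the effect of an omitted neighbour. The next theorem limits how good this imitation can be. For any hypothesis put

$$v_k=e^{-w_k}-1,\qquad\beta_k=c_ku_k-v_k,$$

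so that $\beta_k$ measures its miscalibration at node $k$.

**Theorem 2 (Power of the test).** *There is $C_0=e^{O(\Lambda)}$ with the following property. In a pairwise network, let $\theta$ be a hypothesis for target $i$ with support $B$, where $|B|\le\Delta$, and let $j\notin B\cup\{i\}$. Put $W=\big(\mathrm{MB}(i)\cup B\cup\bigcup_{k\in B}\mathrm{MB}(k)\big)\setminus\{i\}$. Then*

$$\max_{A\subseteq W}|t_{\theta,A}|\ \ge\ (2\Delta)^{-C_0}\Big(|J_{ij}|+\sum_{k\in B}|\beta_kJ_{kj}|\Big)^2 .$$

The proof is in Appendix A. An omitted edge is easy to see at the rare configuration where every node of $B$ is positive. We show that the value and first differences of the discrepancy at that configuration control all its higher differences. This forces the discrepancy to appear within a *bounded* number of flips of every configuration, including the typical ones.

### 4.2 Discovering the blankets and determining the sample size

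Set

$$g=\tfrac14e^{-2\Lambda}q^2\alpha^2,\quad \Gamma=16\Lambda^2e^{2\Lambda},\quad M=\Big\lceil\frac{8\Gamma(1+\lambda)}{g^2}\Big\rceil,\quad m=\Delta^2+2\Delta,\quad H=3e^{4\Lambda}.$$

Given a tolerance $\varepsilon$, a *grid hypothesis* is one whose coordinates are multiples of $1/n_0$, where $n_0=\lceil(2M+2)H/\varepsilon\rceil$.

**Algorithm 1: Grow and shrink without class priors**

*Phase I: growing.* For each target $i$:

1. Set $\mathcal B_0=\{\emptyset\}$.
2. For $s=0,\dots,M-1$, form $\mathcal B_{s+1}$ as follows. For each $B\in\mathcal B_s$ other than $V\setminus\{i\}$, and each grid hypothesis $\theta$ supported in $B$, choose one $k\notin B\cup\{i\}$ that maximises $|\hat t_{\theta,\{k\}}|$. Put $B\cup\{k\}$ in $\mathcal B_{s+1}$.
3. Let the candidate blanket $\mathrm{CMB}(i)$ be the union of all the sets produced.

*Phase II: shrinking.* For each target $i$:

4. Let $U(i)=\big(\mathrm{CMB}(i)\cup\bigcup_{k\in\mathrm{CMB}(i)}\mathrm{CMB}(k)\big)\setminus\{i\}$.
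5. Consider the grid hypotheses supported on at most $\Delta$ nodes of $\mathrm{CMB}(i)$. *Accept* $\theta$ if $|\hat t_{\theta,A}|\le2\varepsilon$ for all $A\subseteq U(i)$ with $|A|\le m$.
6. Output the intersection of the supports of the accepted hypotheses.

Phase I runs forward selection under every guess of the rates of the features selected so far. The number of branches has a bound that does not depend on $d$, and one branch guesses correctly.

**Theorem 3 (Structure learning without class priors).** *Run Algorithm 1 with $\varepsilon=\min\{\gamma/4,\ g/(8\Lambda)\}$, where $\gamma=(2\Delta)^{-C_0}\alpha^2$. For every pairwise network and all labelling rates in $[c_*,1]$, if*

$$N\ge(2/\alpha)^{C}\log(d/\delta),$$

*then with probability at least $1-\delta$ it outputs $\mathrm{MB}(i)$ for every node $i$. It uses at most $\exp(C\alpha^{-11})\,Nd^2$ arithmetic operations.*

The proof is in Appendix B. The sample size has the same form as for fully labelled data, with a larger exponent. The running time is nearly quadratic in $d$, but its leading factor is exponential in a power of $1/\alpha$. A linear relaxation of the test removes this factor, at a quasi-polynomial cost (Appendix C).

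**Theorem 4 (Discovery by linear programming).** *In the same setting, if $N\ge(2/\alpha)^{C\log(2/\alpha)}\log(d/\delta)$, then all blankets can be recovered with probability at least $1-\delta$ in time $N\,d^{\,C\log^2(2/\alpha)}$.*

## 5 Markov blanket discovery in semi-supervised networks

### 5.1 Mixing different kinds of labels

A semi-supervised node has labels from both classes, possibly at different rates. As in [15], we use the indicator of a labelled example from one chosen class.

**Corollary 1 (Semi-supervised networks).** *Suppose that labels are revealed independently across nodes given $Y$, with probabilities that depend only on the node and its own class. Suppose each node has a designated class that is revealed with probability at least $c_*$. Then Theorems 3 and 4 hold with $2\lambda$ in place of $\lambda$.*

*Proof.* Recode each node so that its designated class is 1. This preserves every $|J_{kl}|$ and at most doubles the width. The indicators of a revealed 1 follow the model of Section 3. ∎

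### 5.2 Recovering the prior knowledge

For a single PU target with fully observed features, structural assumptions can identify the class prior [4, 9, 19]. Theorem 2 gives a finite-sample result when the features are PU too.

**Corollary 2 (Estimating class priors).** *Let $0<\eta\le1$. In a pairwise network, $(2/\alpha)^C\eta^{-4}\log(d/(\delta\eta))$ examples suffice for the following. With probability at least $1-\delta$, for every node $k$ with two non-adjacent neighbours, we obtain $c_k$ to within $\eta$ and $P(Y_k=1)$ to within $2\eta/c_*$.*

The proof is in Appendix B. Some condition on $k$ is needed. Replacing a leaf by a thinned copy of itself gives another pairwise law with the same graph and a different prior.

## 6 Beyond pairwise networks — When prior knowledge helps

Now suppose that only the target is logistic, and that the joint law is otherwise any $\lambda$-bounded law. With known rates the problem remains polynomial, essentially by the method of [8]. With unknown rates it does not.

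**Theorem 5 (The price of unknown class priors).** *Fix $\lambda\ge4$ and $c_*\le1/2$. Consider recovering the blanket of a logistic target in a $\lambda$-bounded law.*

1. *If the rates are known, $C\alpha^{-9}\log(d/\delta)$ examples suffice.*
2. *If the rates are unknown, $e^{C/\alpha}\log(d/\delta)$ examples suffice.*
3. *Let $\alpha\le1/96$ and $d\ge2+1/(32\alpha)$. If the rates are unknown, every procedure that succeeds with probability $2/3$ on all such laws needs at least $\frac19e^{1/(107\alpha)}$ examples. This holds even if the target is fully labelled.*

The proof is in Appendix D. The lower bound starts from the fact that a thinned Poisson count is again Poisson, a familiar obstacle with presence-only data [6]. We turn this ambiguity about rates into an ambiguity about an edge. Thus no method avoids an exponential cost for general features, and Theorem 3 depends on the pairwise form of the *neighbours* as well as that of the target.

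## 7 Conclusions and future work

Every pairwise network of bounded width can be learned from positive labels alone, without class priors. The sample size is polynomial in the inverse edge weight and logarithmic in the number of nodes. For general features, the lack of class priors costs an exponential factor.

Two questions remain open. Our exponent $C$ is large and depends on $\lambda/c_*$, and we do not know whether it can be made universal. We have also not obtained a running time polynomial in both $d$ and $1/\alpha$. Our algorithms establish what is possible, and are not intended for use with the constants given here.

## A Proof of Theorem 2

In Appendices A and C, $y$ ranges over $\{0,1\}^{V\setminus\{i\}}$. We put $x_k=1-y_k$ and $p(y)=P(Y_i=1,Y_{-i}=y)$. We often use

$$e^{-\lambda}|s|\le|e^s-1|\le e^\lambda|s|\qquad\text{for }|s|\le\lambda .$$

### A.1 Moving from a rare configuration to typical ones

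Given a base point $z$, a function $f$ on a Boolean cube has a unique expansion

$$f(y)=\sum_Af_z(A)\prod_{k\in A}\mathbf 1[y_k\ne z_k],\qquad f_z(A)=\sum_{E\subseteq A}(-1)^{|A\setminus E|}f(z\oplus E),$$

where $\oplus E$ flips the coordinates in $E$. For $\rho\ge1$ let $\|f\|_{z,\rho}=\sum_A\rho^{|A|}|f_z(A)|$. This norm is submultiplicative and dominates $\max|f|$.

Both $y_k$ and $x_k$ have norm at most $1+\rho$ at every base point. Hence, for all $z,z'$,

$$\|f\|_{z,\rho}\le\|f\|_{z',1+\rho},\qquad\|x^D\|_{z,\rho},\ \|y^D\|_{z,\rho}\le(1+\rho)^{|D|},\qquad\|e^L\|_{z,\rho}\le e^{(1+\rho)[L]}.\tag{3}$$

Here $L$ is affine in $y$, and $[L]$ is the sum of the absolute values of its coefficients, including the constant. Fixing some variables does not increase $[L]$. We write $\mathbf 0$ and $\mathbf 1$ for the constant base points.

The next lemma is a Boolean form of the principle that a doubling inequality bounds the order of vanishing of an analytic function (see, for example, [13]).

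**Lemma 1.** *Let the law be $\lambda$-bounded, let $j\ne i$, and let $B\subseteq V\setminus\{i,j\}$ have $|B|\le\Delta$. For a function $R(y)$ put $G=R|_{y_j=1}-R|_{y_j=0}$. Let $r\geq0$ be an integer and $b\ge0$. Suppose that, for every fixing of the variables outside $B$, the resulting function $G$ on $\{0,1\}^B$ satisfies*

$$\|G\|_{\mathbf 1,1}\ge b,\qquad\|G\|_{\mathbf 1,5}\le2^r\|G\|_{\mathbf 1,1}.$$

*Then $\sum_yp(y)R(y)^2\ge\frac14q^3b^2(1+2\Delta/q)^{-2r}$.*

*Proof.* For any $z\in\{0,1\}^B$, (3) gives

$$\|G\|_{\mathbf 1,1}\le\|G\|_{z,2}\le\sum_{|A|\le r}2^{|A|}|G_z(A)|+2^{-r-1}\|G\|_{z,4}.$$

Since $\|G\|_{z,4}\le\|G\|_{\mathbf 1,5}$, the last term is at most $\frac12\|G\|_{\mathbf 1,1}$. Take $z$ and the fixed variables from an arbitrary configuration $y$. We obtain

$$b\le2\sum_{A\subseteq B,\ |A|\le r}2^{|A|}\sum_{E\subseteq A\cup\{j\}}|R(y\oplus E)|.$$

Let $\mathbb E_1$ be expectation given $Y_i=1$. One flip changes $p$ by a factor of at most $e^\lambda$, so $\mathbb E_1|R(Y\oplus E)|\le e^{\lambda|E|}\mathbb E_1|R|$. The inner sum therefore has mean at most $q^{-|A|-1}\mathbb E_1|R|$. It follows that

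$$b\le2q^{-1}(1+2\Delta/q)^r\,\mathbb E_1|R| .$$

Finally, $\sum_yp(y)R(y)^2\ge q\,(\mathbb E_1|R|)^2$. ∎

### A.2 The residual of a hypothesis

For $D\subseteq V\setminus\{i\}$ put

$$\Phi_D(y)=\sum_{k\in D}\Big(h_k+J_{ki}+\sum_{l\notin D\cup\{i\}}J_{kl}y_l\Big)+\sum_{\{k,l\}\subseteq D}J_{kl}.$$

This is the change in $\log p$ when all coordinates in $D$ move from 0 to 1, and $[\Phi_D]\le\lambda|D|$. If $f$ does not depend on these coordinates, then

$$\sum_yp(y)\,y^Ax^De^{\Phi_D(y)}f(y)=\mathbf 1[A\cap D=\emptyset]\sum_yp(y)\,y^Ay^Df(y).\tag{4}$$

Let $\ell(y)=w_0+\sum_kw_ky_k$ and $L_D=\Phi_D-\ell$. Define the *residual*

$$R(y)=ac_i-1-e^{-F_i(y)}+ac_i\sum_{D\subseteq B}\beta^Dx^De^{L_D(y)}.$$

It depends only on the coordinates in $W$. We claim that

$$t_{\theta,A}=c^A\sum_yp(y)\,y^AR(y).\tag{5}$$

To see this, take the expectation of (1) given $Y$, and use $1+c_ku_ky_k=e^{-w_ky_k}+\beta_ky_k$. The term containing the product becomes

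$$c^Aac_iY_iY^A\sum_{D\subseteq B\setminus A}\beta^DY^D\exp\Big(-w_0-\sum_{l\notin D}w_lY_l\Big).$$

By (4), its mean gives the sum over $D$ in $R$. The other terms follow from $\mathbb EY^A=\sum_yp(y)y^A(1+e^{-F_i(y)})$. This proves (5).

The constraints on $\theta$ give

$$c_*\le ac_i\le1/c_*,\qquad[L_D]\le2\Lambda+\lambda|D|,\qquad\sum_k|\beta_k|\le\sum_k(|u_k|+|v_k|)\le2e^\Lambda.\tag{6}$$

Use (3) with $1+\rho\le2/c_*$, together with $\sum_Ds^{|D|}|\beta^D|\le\exp(s\sum_k|\beta_k|)$. This gives

$$\|R\|_{\mathbf 0,1/c_*}\le K_1:=c_*^{-1}+e^{2\Lambda}+c_*^{-1}e^{4\Lambda/c_*}\exp(4e^{3\Lambda}/c_*).$$

Expand one factor of $R^2$ as $\sum_{A\subseteq W}R_{\mathbf 0}(A)y^A$ and apply (5). We obtain

$$\sum_yp(y)R(y)^2\le K_1\max_{A\subseteq W}|t_{\theta,A}|.\tag{7}$$

### A.3 The doubling inequality

Let $\Omega=|J_{ij}|+\sum_{k\in B}|\beta_kJ_{kj}|$. Since $j\notin B$, the coefficient of $y_j$ in $L_D$ is $J_{Dj}:=\sum_{k\in D}J_{kj}$. By the symmetry of $J$, we have $|J_{Dj}|\le\lambda$. With $F_i$ and $L_D$ now evaluated at $y_j=0$,

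$$G=R|_{y_j=1}-R|_{y_j=0}=(1-e^{-J_{ij}})e^{-F_i}+ac_i\sum_{\emptyset\ne D\subseteq B}\beta^D(e^{J_{Dj}}-1)\,x^De^{L_D}.$$

Fix the variables outside $B$ arbitrarily. We show that both norms in Lemma 1 are comparable to $\Omega$, with constants independent of $\Delta$.

*Upper bound.* Put $s=6e^{6\lambda}$. By (3) and (6),

$$\begin{aligned}\|G\|_{\mathbf 1,5}&\le e^{7\lambda}|J_{ij}|+c_*^{-1}e^{13\Lambda}\sum_Ds^{|D|}|\beta^D|\sum_{k\in D}|J_{kj}|\\&\le e^{7\lambda}|J_{ij}|+c_*^{-1}e^{13\Lambda}s\exp(2se^\Lambda)\sum_{k\in B}|\beta_kJ_{kj}|\ \le\ K_2\,\Omega,\end{aligned}$$

where $K_2=\exp(e^{O(\Lambda)})$.

*Lower bound.* At $\mathbf 1$, every $x^D$ with $D\ne\emptyset$ vanishes. So $g_\emptyset:=G(\mathbf 1)$ satisfies $|g_\emptyset|\ge e^{-2\lambda}|J_{ij}|$.

At $\mathbf 1\oplus\{k\}$, only $D=\{k\}$ survives. The coefficient $g_k:=G_{\mathbf 1}(\{k\})$ is therefore

$$g_k=g_\emptyset(e^{J_{ik}}-1)+ac_i\beta_k(e^{J_{kj}}-1)\,e^{L_{\{k\}}(\mathbf 1\oplus\{k\})}.$$

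Hence $c_*e^{-4\Lambda}|\beta_kJ_{kj}|\le|g_k|+e^\lambda|J_{ik}||g_\emptyset|$. Summing over $k\in B$ gives

$$\Omega\le e^{2\lambda}|g_\emptyset|+c_*^{-1}e^{4\Lambda}\Big(\sum_k|g_k|+\lambda e^\lambda|g_\emptyset|\Big)\le K_3\|G\|_{\mathbf 1,1},$$

where $K_3=e^{O(\Lambda)}$.

Lemma 1 now applies with $b=\Omega/K_3$ and $r=\lceil\log_2(K_2K_3)\rceil=e^{O(\Lambda)}$. Together with (7), it gives

$$\max_{A\subseteq W}|t_{\theta,A}|\ge\frac{q^3\,\Omega^2}{4K_1K_3^2(1+2\Delta/q)^{2r}}\ge(2\Delta)^{-C_0}\Omega^2$$

for some $C_0=e^{O(\Lambda)}$. ∎

## B Proofs of Theorem 3 and Corollary 2

Sections B.1 and B.2 need only a logistic target in a $\lambda$-bounded law. We assume throughout that $\varepsilon\le g/(8\Lambda)$.

### B.1 Sampling error

On the set of hypotheses, $T_{\theta,A}$ and its partial derivatives in $\theta$ are bounded in absolute value by $H$. Round the coordinates towards zero to the grid, one at a time. This stays within the set of hypotheses and does not enlarge the support. If the support has at most $M$ nodes, it changes every $T_{\theta,A}$ by at most $(2M+2)H/n_0\le\varepsilon$.

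A set of at most $M$ nodes supports at most $Q=(2e^\Lambda n_0+1)^{2M+2}$ grid hypotheses. Let $\mathcal E$ be the event that $|\hat t_{\theta,A}-t_{\theta,A}|\le\varepsilon$ for all targets, all grid hypotheses with support size at most $M$, and all $|A|\le m$. There are at most $Qd^{M+m+1}$ such triples, so Hoeffding's inequality gives

$$P(\mathcal E^c)\le2Qd^{M+m+1}e^{-N\varepsilon^2/(2H^2)}.$$

We have $\Delta\le M\le C\alpha^{-4}$, $m\le C\alpha^{-2}$ and $\varepsilon\le\alpha^2$. Hence $P(\mathcal E)\ge1-\delta$ once

$$N\ge C\alpha^{-4}\varepsilon^{-2}\log\big(d/(\delta\varepsilon)\big).\tag{8}$$

### B.2 The growing phase

We use the convex calibration loss, known from propensity score estimation [16]:

$$\mathcal L(\omega)=\mathbb E\big[Y_ie^{-\ell_\omega(Y)}+(1-Y_i)\ell_\omega(Y)\big].$$

By (2),

$$\partial_0\mathcal L(\omega)=-t_{\theta(\omega),\emptyset},\qquad c_k\,\partial_k\mathcal L(\omega)=-t_{\theta(\omega),\{k\}}.\tag{9}$$

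In particular $\nabla\mathcal L(\omega^*)=0$. On $\mathcal K$ we have $|\ell_\omega|\le2\Lambda$.

Suppose $\omega\in\mathcal K$ has $w_j=0$ for some $j\in\mathrm{MB}(i)$. Convexity and Taylor's theorem give

$$\langle\nabla\mathcal L(\omega),\omega-\omega^*\rangle\ge\mathcal L(\omega)-\mathcal L(\omega^*)\ge\tfrac12e^{-2\Lambda}\mathbb E\big[Y_i(\ell_\omega-F_i)^2\big]\ge g.\tag{10}$$

For the last step, condition on $Y_{-j}$ and use $\operatorname{Var}(Y_j\mid Y_{-j})\ge q/2$ and $\mathbb EY_i\ge q$.

**Lemma 2.** *On $\mathcal E$, we have $\mathrm{MB}(i)\subseteq\mathrm{CMB}(i)$.*

*Proof.* We apply the Frank–Wolfe argument [7] along one branch. For a set $B$, let $\omega_B$ minimise $\mathcal L$ over the points of $\mathcal K$ whose $w$ is supported in $B$.

Suppose $B\in\mathcal B_s$, with $s<M$, does not contain $\mathrm{MB}(i)$. Write $t_A=t_{\theta(\omega_B),A}$. The algorithm tries the rounding of $\theta(\omega_B)$, whose sample means are within $2\varepsilon$ of the $t_A$. The resulting set $B'\in\mathcal B_{s+1}$ therefore satisfies

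$$\max_{k\in B'}|t_{\{k\}}|\ge\max_{k\ne i}|t_{\{k\}}|-4\varepsilon .$$

By (9), the minimum of $\langle\nabla\mathcal L(\omega_B),\cdot\rangle$ over $\mathcal K$ is $-\lambda|t_\emptyset|-\Lambda\max_k|t_{\{k\}}|$. So some $\omega'\in\mathcal K$ supported in $B'$ comes within $4\Lambda\varepsilon\le g/2$ of this minimum. By (10),

$$\langle\nabla\mathcal L(\omega_B),\omega_B-\omega'\rangle\ge g/2 .$$

The second derivative of $\mathcal L$ along the segment from $\omega_B$ to $\omega'$ is at most $\Gamma$. Moving a fraction $g/(2\Gamma)$ along this segment shows that

$$\mathcal L(\omega_{B'})\le\mathcal L(\omega_B)-g^2/(8\Gamma).$$

Initially $\mathcal L(\omega_\emptyset)-\mathcal L(\omega^*)\le1+\lambda$. If no set on this branch contained $\mathrm{MB}(i)$, the gap after $M$ steps would be at most zero. This contradicts (10). ∎

### B.3 Proof of Theorem 3

Work on $\mathcal E$. By Lemma 2 and Theorem 1, the rounding of $\theta(\omega^*)$ is considered and accepted. Its support lies in $\mathrm{MB}(i)$, so the output is contained in $\mathrm{MB}(i)$.

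Now let $\theta$ be any accepted hypothesis. Lemma 2, applied at every node, shows that its set $W$ lies in $U(i)$. Also $|W|\le m$. Hence

$$\max_{A\subseteq W}|t_{\theta,A}|\le3\varepsilon<\gamma .$$

By Theorem 2, the support of $\theta$ cannot omit any $j$ with $|J_{ij}|\ge\alpha$. The output is therefore exactly $\mathrm{MB}(i)$. The sample size follows from (8), since $1/\varepsilon\le(2/\alpha)^C$.

For each target, Phase I examines at most $2Q^M$ pairs $(B,\theta)$. Each costs $O(N(d+M))$ operations, because $T_{\theta,\{k\}}=S_kT_{\theta,\emptyset}$ for $k\notin B$. As $|\mathrm{CMB}(i)|\le2Q^M$, Phase II costs $Q^{O(Mm)}N$ per target. Finally, $Q^{O(Mm)}\le\exp(C\alpha^{-11})$. ∎

### B.4 Proof of Corollary 2

Put $b=\gamma/(12He^\Lambda)$. Reduce $\varepsilon$, if necessary, to $\eta^2b^2\gamma/3$. On $\mathcal E$ the graph is recovered, so we can choose non-adjacent neighbours $i,j$ of $k$.

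Choose any accepted hypothesis $\theta$ for target $i$ whose support is exactly $\mathrm{MB}(i)$. One exists by Section B.3. It omits $j$, so Theorem 2 gives $|\beta_k|^2\le3\varepsilon/\gamma\le\eta^2b^2$.

Set $w_k=u_k=0$ to obtain a hypothesis $\theta'$. This omits the true neighbour $k$, so some tested context has $|t_{\theta',A}|\ge\gamma$. For the same context, $|t_{\theta,A}|\le3\gamma/4$. The derivative bound gives

$$|w_k|+|u_k|\ge\gamma/(4H)=3e^\Lambda b .$$

Also $|w_k|\le e^\Lambda|v_k|\le e^\Lambda(|u_k|+|\beta_k|)$. These inequalities imply $|u_k|\ge b$, and hence

$$|v_k/u_k-c_k|=|\beta_k|/|u_k|\le\eta .$$

Let $\hat c_k$ be $v_k/u_k$ clipped to $[c_*,1]$. By Hoeffding's inequality, the stated sample size also puts every sample mean $\bar S_k$ within $\eta$ of $\mathbb ES_k$. Then $\bar S_k/\hat c_k$ is within $2\eta/c_*$ of $P(Y_k=1)$. Allow failure probability $\delta/2$ for each of the two events and apply (8). ∎

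## C Proof of Theorem 4

Put

$$\rho_0=5/c_*,\qquad\rho=\big\lceil2(1+\rho_0)e^{(1+\rho_0)\lambda}\big\rceil,\qquad K_0=\big\lceil c_*^{-1}\big(1+e^\lambda\exp(4\rho e^\Lambda)\big)\big\rceil,$$

$$K=K_0+1+e^{(1+\rho_0)\lambda},\qquad r=\lceil\log_2(2Ke^{2\lambda}/\alpha)\rceil,\qquad\gamma'=\tfrac14q^3e^{-4\lambda}\alpha^2(1+2\Delta/q)^{-2r}.$$

Let $\varepsilon=1/\lceil5K/\gamma'\rceil$ and $n=\lceil\log_2(K/\varepsilon)\rceil$. Then $n\le C\log^2(2/\alpha)$.

Fix $i\ne j$. Introduce unknowns $b_{D,E}$, indexed by disjoint sets $D,E\subseteq V\setminus\{i,j\}$ with $|D|+|E|\le n$, and put

$$T_{b,A}=S^A\Big[S_i\sum_{E\subseteq A,\ D\cap A=\emptyset}b_{D,E}S^D-1\Big].$$

Declare $i$ and $j$ non-adjacent exactly when the following linear program is feasible:

$$\sum_{D,E}\rho^{|D|+|E|}|b_{D,E}|\le K_0,\qquad|\hat t_{b,A}|\le2\varepsilon\quad\text{for all }A\subseteq V\setminus\{i\},\ |A|\le n .$$

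The program has size $d^{O(n)}$, which gives the time bound.

With the stated sample size, Hoeffding's inequality shows that all moments of $S$ of order at most $2n+1$ are estimated to within $\varepsilon/K$, with probability at least $1-\delta$. On this event, $|\hat t_{b,A}-t_{b,A}|\le\varepsilon$ for every $b$ that satisfies the first constraint.

*Suppose $J_{ij}=0$.* Expand (1) at $\theta(\omega^*)$. This gives coefficients $b_{D,E}=ae^{-h_i}u^Dv^E$, with $a$ added to $b_{\emptyset,\emptyset}$, and no nonzero coefficient involves $j$. By (6), they satisfy $\sum(2\rho)^{|D|+|E|}|b_{D,E}|\le K_0$. Dropping the terms of order above $n$ changes each statistic by at most $2^{-n}K_0\le\varepsilon$. By Theorem 1, the program is feasible.

*Suppose $|J_{ij}|\ge\alpha$ and $b$ is feasible.* Define

$$R_{D,E}=c_ic^D\sum_{E'\subseteq E}(-1)^{|E'|}x^{D\cup E'}y^{E\setminus E'}e^{\Phi_{D\cup E'}},\qquad R=\sum_{D,E}b_{D,E}R_{D,E}-1-e^{-F_i}.$$

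By (4) and the identity $\sum_{E'\subseteq E\setminus A}(-1)^{|E'|}=\mathbf 1[E\subseteq A]$, we again have $t_{b,A}=c^A\sum_yp(y)y^AR(y)$.

By (3), $\|R_{D,E}\|_{z,\rho_0}\le\rho^{|D|+|E|}$. Thus $\|R\|_{z,\rho_0}\le K$ for every $z$. Expand one factor of $R^2$ at $\mathbf 0$, and treat orders up to $n$ and above $n$ separately. This gives

$$\sum_yp(y)R(y)^2\le3\varepsilon K+2^{-n}K^2\le4\varepsilon K<\gamma'.$$

Now apply Lemma 1 with $B=\mathrm{MB}(j)\setminus\{i\}$. Fixing variables at their base-point values cannot increase the norm, so $\|G\|_{\mathbf 1,5}\le2K$ for every fixing.

When all nodes of $B$ are positive, a term of $R_{D,E}$ survives only if $D\cup E'$ contains no neighbour of $j$. Such a term does not depend on $y_j$. So only $e^{-F_i}$ contributes to $G(\mathbf 1)$, and

$$\|G\|_{\mathbf 1,1}\ge|G(\mathbf 1)|\ge e^{-2\lambda}\alpha .$$

Lemma 1 gives $\sum_yp(y)R(y)^2\ge\gamma'$, a contradiction. ∎

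## D Proof of Theorem 5

**Part 1.** Take $\varepsilon=g/(25\Lambda)$. On $\mathcal E$, rounding shows that $|\hat t_{\theta,A}-t_{\theta,A}|\le3\varepsilon$ for every hypothesis with support size at most $\Delta$ and every $|A|\le1$.

Since the rates are known, we can restrict attention to calibrated hypotheses with support size at most $\Delta$. Accept those with $|\hat t_{\theta,A}|\le3\varepsilon$ for all $|A|\le1$, and intersect their supports.

The true hypothesis is accepted. By (9) and (10), a calibrated hypothesis that omits a neighbour has $\max_{|A|\le1}|t_{\theta,A}|\ge g/(4\Lambda)>6\varepsilon$, so it is rejected. The sample size follows from (8).

**Part 2.** This is a quantitative form of the deletion test [3]. Let $\theta$ have support $B$, with $|B|\le\Delta$, and let $j\in\mathrm{MB}(i)\setminus B$. Put $A=(\mathrm{MB}(i)\cup B)\setminus\{j\}$. For both $A'=A$ and $A'=A\cup\{j\}$,

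$$t_{\theta,A'}=P(S^{A'}=1)\big[\kappa\,P(Y_i=1\mid Y^{A'}=1)-1\big],$$

with the same $\kappa=ac_i(1+e^{-w_0-\sum_kw_k})$. The first factor is at least $(c_*q)^{2\Delta}$.

The logistic function has slope at least $q/2$ on $[-\lambda,\lambda]$, and $P(Y_j=0\mid Y^A=1)\ge q$. So the two conditional probabilities differ by at least $q^2\alpha/2$. Suppose both brackets were smaller than $q^2\alpha/8$ in absolute value. Then $\kappa>1/2$, so the brackets would differ by more than $q^2\alpha/4$, which is impossible.

One of the two contexts therefore has $|t_{\theta,A'}|\ge(c_*q)^{2\Delta}q^2\alpha/8$. Use this number as $\gamma$ in Algorithm 1, with $U(i)=\mathrm{CMB}(i)$. The argument of Section B.3 and the bound (8) give the claim.

**Part 3.** Let $n=\lfloor1/(32\alpha)\rfloor\ge3$. Take a target $Y_0$, a feature $Z$, and features $X_1,\dots,X_n$ with sum $|X|$. Any remaining nodes are independent, fully labelled fair coins. Put

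$$\mu_{yz}=\frac n{16}e^{(y+z)/n}\in\Big[\frac n{16},\frac n8\Big],\qquad\varphi(k)=\prod_{l=0}^{k-1}\frac1{\max\{n-l,\ n/2\}}.$$

For $s\in\{1,\frac12\}$, define

$$P_s(y,z,x)\propto e^{(1-s)\mu_{yz}}(s\mu_{yz})^{|x|}\varphi(|x|).$$

*Both laws belong to the class.* The conditional odds of each $X_k$ lie in $[1/32,1/4]$. The log-odds of the target are

$$(1-s)\frac n{16}(e^{1/n}-1)+(1-s)\frac n{16}(e^{1/n}-1)^2\,z+\frac1n\sum_kx_k,$$

and these nonnegative coefficients sum to at most $17/16$. By symmetry, the same holds for $Z$. So both laws are 4-bounded and have a logistic target.

The weight of $Z$ is zero under $P_1$, and at least $1/(32n)\ge\alpha$ under $P_{1/2}$. The two blankets therefore differ.

*The observations are almost the same.* Label $Y_0$ and $Z$ fully. Give every $X_k$ rate $1/2$ under $P_1$, and rate $1$ under $P_{1/2}$.

Let $\Pi_s$ be the law of $(y,z,k)$ in which $(y,z)$ has probability proportional to $e^{\mu_{yz}}$, and $k$ is then Poisson with mean $s\mu_{yz}$. We have $\binom nk\varphi(k)\le1/k!$, with equality for $k\le n/2$. So the law of $(Y_0,Z,|X|)$ under $P_s$ is the normalisation of a measure that lies below $\Pi_s$ and agrees with it on $k\le n/2$. Its total variation distance from $\Pi_s$ is thus at most

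$$\Pi_s(k>n/2)\le4^{-n/2}\,\mathbb E_{\Pi_s}4^k\le2^{-n}e^{3n/8}\le e^{-0.3n}.$$

Thinning the count at rate $1/2$ maps $\Pi_1$ exactly to $\Pi_{1/2}$. In both models, given $Y_0$, $Z$ and the observed count, the set of labelled $X_k$ is uniform among sets of that size. The two laws of one observed example are therefore within $2e^{-0.3n}$ in total variation.

A procedure that succeeds with probability $2/3$ under both laws needs $2Ne^{-0.3n}\ge1/3$. Hence $N\ge e^{0.3n}/6\ge\frac19e^{1/(107\alpha)}$. ∎
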